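\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,square,comma]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\ind}{{\bf 1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\argmin}{\operatornamewithlimits{argmin}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ipn}[2]{\langle #1,#2\rangle_n}

\begin{document}

\title{Network Granger Causality with Fixed Effects in Short Panels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Granger causal networks are often estimated from many subjects observed at a few time points, each subject having its own unknown intercepts. Removing these fixed effects biases regression estimates. The known corrections can slow down to the rate $n^{-1/4}$, where $n$ is the number of subjects. We show that this slowdown does not affect the network.

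We consider a $p$-dimensional autoregression of fixed order $d$ whose Gaussian innovations are uncorrelated across nodes and have unknown, time-constant variances. We assume that these variances are bounded below, that the increments of the series have bounded second moments, and that the coefficients have bounded absolute row sums (and column sums, if $d\ge2$). Stationarity, exact sparsity and irrepresentable conditions are not needed. From $2d+1$ time points, a sequence of convex programs recovers the network as soon as its edges have strength of order $\sqrt{\log p/n}$. This threshold is optimal even without fixed effects. When $d=1$, three time points give every cross effect to within this order, although the minimax rate for own effects is $(\log p/n)^{1/4}$. In the worst case, $2d$ time points do not identify the network, and correlated innovations raise the threshold to at least $(\log p/n)^{1/4}$. With three time points, methods that fit one equation at a time cannot improve on $n^{-3/8}$.
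\end{abstract}

\section{Introduction}

We study the recovery of a directed network among $p$ variables that are measured on $n$ subjects at a small number $T$ of time points. In a vector autoregression (VAR), variable $j$ is Granger causal for variable $i$ if some lag of $j$ enters the equation for $i$ \citep{granger69}. The network collects these relations. \citet{bsm} developed a theory of this problem for large $p$ and short $T$, with applications to gene expression and to bank balance sheets. They treat the subjects as replicates of one process, once the subject specific fixed effects have been removed.

When $T$ is small, that removal is a serious statistical problem. Differencing or demeaning makes the regressors correlated with the errors, and the resulting bias does not decrease with $n$ \citep{nickell}. In a network the bias is typically a dense matrix (see the example in Section~\ref{secmodel}), so it creates spurious edges at every sample size.

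For fixed $p$ there is a large literature on corrections. One can use lagged values as instruments \citep{andersonhsiao,hnr,ab}, add quadratic moment conditions \citep{ahnschmidt}, or maximize a likelihood for the differences \citep{binder,juodis}. If the initial values are modelled through a stationarity assumption, root-$n$ estimation of a scalar autoregression is possible up to the unit root \citep{hanphillips}. If they are left free, the autoregressive coefficient may be identified only at second order, and estimates then converge at the rate $n^{-1/4}$ \citep{kruiniger,bunk}.

High-dimensional results address other regimes. \citet{kocktang} require the vector of fixed effects to be weakly sparse. \citet{cfhw} study long panels under a stationarity assumption that excludes unit roots. We know of no earlier guarantee for network recovery with $T$ fixed, $p\gg n$, and neither a model nor a sparsity condition for the fixed effects.

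One might expect the rate $n^{-1/4}$ to spread to the whole network, because the error in each poorly determined coefficient enters the estimates of the others. At a fixed parameter value with a one-dimensional degeneracy, the remaining directions are known to be estimable at the usual rate \citep{rotnitzky,dovononhall}. Here there can be $p$ degenerate directions at once, and at nearby parameter values they tilt towards the cross effects. We show that this tilt does spoil every method that fits one equation at a time, but that pairs of equations undo it.

We work with Gaussian innovations that are uncorrelated across nodes, as in \citet{bsm}, and allow their variances to differ between nodes. Under the boundedness conditions (A1)--(A3) below, our contributions are the following.
\begin{itemize}
\item[(i)] From $T=2d+1$ time points, we estimate every row of a VAR($d$) with entrywise error $O(\sqrt{\log p/n})$, apart from one scalar per row. That scalar is estimated with error $O((\log p/n)^{1/4})$, and it does not affect pairs of nodes that are not joined by an edge (Theorem~\ref{thm:main}). To our knowledge, the resulting uniform root-$n$ rate for cross effects is new even for $p=2$, $d=1$.
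\item[(ii)] Thresholding recovers the network once its edges have strength of order $\sqrt{\log p/n}$ (Theorem~\ref{thm:select}).
\item[(iii)] Both rates and the number of time points are optimal in the worst case. The restriction to uncorrelated innovations cannot be dropped, and with three time points neither can the joint use of several equations (Theorem~\ref{thm:lower}).
\end{itemize}

The estimator has several known ingredients. Its moment conditions are of the kind used by \citet{ab} and \citet{ahnschmidt}, imposed as inequalities in the manner of \citet{candestao}. Lasso residuals serve as instruments, as in \citet{zhangzhang} and \citet{jm}. We add Gaussian noise to obtain exact independence, a device from selective inference \citep{tiantaylor,leiner}. It plays the role of the degrees-of-freedom adjustment of \citet{belleczhang}. The new step concerns residuals of a \emph{group} lasso with two responses. Their rotation invariance makes a certain $2\times2$ matrix positive semidefinite, and this forces the cross effects to be well determined however weakly the own effects are identified.

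\section{Model and Framework}\label{secmodel}

\textbf{Notation.} For subjects $u=1,\dots,n$ we observe $X_u^1,\dots,X_u^T\in\RR^p$, where
\begin{equation}\label{model}
X_u^t=\alpha_u+\sum_{h=1}^dA^hX_u^{t-h}+\epsilon_u^t,\qquad t=d+1,\dots,T .
\end{equation}
The fixed effects $\alpha_u$ and the initial values $X_u^1,\dots,X_u^d$ are nonrandom. If they are random and independent of the innovations, we condition on them. The integer $d$ may be any upper bound on the true order. The strength of the link $j\to i$ is $b_{ij}=\max_h|A^h_{ij}|$, and the network is $\mathcal N=\{(i,j):i\ne j,\ b_{ij}>0\}$. We call $A^h_{ii}$ an own effect, and $A^h_{ij}$, $i\ne j$, a cross effect.

Outside Section~\ref{seclower} and Appendix~\ref{applower} we take $T=2d+1$; a longer panel can be truncated. For matrices with $n$ rows, write $\ipn xy=x'y/n$ and $\|x\|_n=\|x\|_F/\sqrt n$. Let $D_k^t\in\RR^n$ hold the increments $X_{uk}^t-X_{uk}^{t-1}$ of node $k$ across subjects, and let $\epsilon_k^t\in\RR^n$ hold its innovations. Put $U_k=D_k^{T-1}$. For a set $I$ of nodes, $U_I$ is the matrix with columns $U_k$, $k\in I$, and other vectors are collected in the same way. A vector $a\in\RR^{dp}$ has entries $a_{h,k}$, and the true $i$th row is $a_i^*=(A^h_{ik})_{h,k}$. The residual of the last differenced equation is
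\[
R_i(a)=D_i^T-\sum_{h=1}^d\sum_{k=1}^pa_{h,k}D_k^{T-h},\qquad\text{so that}\qquad R_i(a_i^*)=N_i:=\epsilon_i^T-\epsilon_i^{T-1}.
\]

\noindent\textbf{Assumptions.} For some $K\ge1$:
\begin{itemize}
\item[(A1)] The $\epsilon_u^t$ are independent $N(0,\Omega)$, where $\Omega=\diag(\omega_1,\dots,\omega_p)$ is unknown and $\omega_k\ge K^{-2}$.
\item[(A2)] $\EE\|D_k^t\|_n^2\le K^2$ for all $k$ and $2\le t\le T$.
\item[(A3)] $\max_i\sum_{h,j}|A^h_{ij}|\le K$. If $d\ge2$, also $\max_j\sum_{h,i}|A^h_{ij}|\le K$.
\end{itemize}
The two quantities in (A3) are the incoming and outgoing node capacities of \citet{bsm}. Condition (A2) is the only restriction on the fixed effects and initial values, and it concerns increments rather than levels. It allows arbitrarily large subject means, random walks with bounded drifts, and explosive systems started from bounded values with bounded intercepts. It also implies $\omega_k\le K^2$.

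\medskip\noindent\textbf{Example.} The following informal calculation explains the rates; it is not used in the proofs. Let $d=1$, $T=3$ and $p$ be fixed, and let $G=\EE\ipn UU$. The regression of the second increment on the first has coefficient matrix and residual second moment
\[
B=A^1-\Omega G^{-1},\qquad V=2\Omega-\Omega G^{-1}\Omega .
\]
The term $\Omega G^{-1}$ is the bias caused by differencing. The matrices $B$, $V$ and $G$ can be estimated with error $n^{-1/2}$.

The diagonal of $V$ gives a quadratic equation for $\omega_i$, with derivative $2\pi_i$, where $\pi_i=1-\omega_i(G^{-1})_{ii}\ge0$. So $\omega_i$, and with it $A^1_{ii}$, is found with error $\min(n^{-1/2}/\pi_i,\,n^{-1/4})$. For $i\ne j$, however, there are two formulas:
\[
A^1_{ij}=B_{ij}+\omega_i(G^{-1})_{ij}=B_{ij}-V_{ij}/\omega_j .
\]
Since $G\succeq\Omega$, the entry $(G^{-1})_{ij}$ is at most of order $\sqrt{\pi_i\pi_j}$. The first formula can have error $n^{-3/8}$, when $\pi_i\asymp n^{-1/4}$ and $\pi_j\asymp1$. Using the node with the larger $\pi$ always gives $n^{-1/2}$.

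When $p\gg n$ this recipe is not available, because $G^{-1}$ depends on the fixed effects and need not be sparse.

\medskip\noindent\textbf{Network Granger causal estimates with fixed effects.}
The estimator uses $K$, one tuning parameter $\lambda>0$, and auxiliary vectors $Z_1,\dots,Z_p$, drawn independently from $N(0,I_n)$. For a set $I$ of one or two nodes, let $P_I$ be the Euclidean projection onto
\[
\mathcal K_I=\bigl\{w\in\RR^{n\times|I|}:\ \|\ipn{w}{D_k^{T-h}}\|_2\le\lambda\ \text{ for all }1\le h\le d,\ 1\le k\le p\text{ with }(h,k)\notin\{1\}\times I\bigr\}.
\]
By convex duality, $P_I(Y)$ is the residual of a group lasso regression \citep{yuanlin} of $Y$ on all regressors except $U_I$. Each group consists of the $|I|$ coefficients of one regressor. Define also
\[
\mathcal C_i=\bigl\{a:\ \|a\|_1\le K,\ \ |\ipn{R_i(a)}{D_k^t}|\le\lambda\ \text{ for all }k\text{ and }2\le t\le T-1\text{ with }(t,k)\ne(T-1,i)\bigr\}.
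\]

\emph{Step 1 (pilot).} For each $i$, put $w_i=P_{\{i\}}(U_i+Z_i)$ and $\kappa_i=\ipn{w_i}{Z_i}$. Let $\tilde a_i$ minimize the own coefficient $a_{1,i}$ over $a\in\mathcal C_i$, subject to
\begin{equation}\label{pilot}
\ipn{R_i(a)}{R_i(a)+2U_i}\le\lambda,\qquad |\ipn{R_i(a)}{w_i-\kappa_iU_i}|\le\lambda .
\end{equation}
Put $\tilde R_i=R_i(\tilde a_i)$ and $\hat\omega_i=\|\tilde R_i\|_n^2/2$. Let $s_i$ be the smallest positive multiple of $\sqrt\lambda$ that is at least $\sqrt{\hat\omega_i}$.

\emph{Step 2 (pairs).} For each $I=\{i,j\}$, put $S=\diag(s_i,s_j)$ and
\[
w=P_I(U_IS^{-1}+Z_I),\qquad H=\ipn w{U_I},\qquad Q=\ipn w{Z_I}S^{-1}\diag(\hat\omega_i,\hat\omega_j).
\]
Let $\hat B$ minimize, over matrices $B$ indexed by $I\times I$,
\begin{equation}\label{pair}
\bigl\|\ipn w{\tilde R_I}+Q+HB-Q\diag(B)\bigr\|_F^2+\bigl(\ipn{\tilde R_i}{\tilde R_j}-\hat\omega_iB_{ij}-\hat\omega_jB_{ji}\bigr)^2+\lambda\|B\|_F^2 ,
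\end{equation}
where $\diag(B)$ is the diagonal part of $B$. Put $\check A_{ij}=(\tilde a_i)_{1,j}-\hat B_{ji}$ and $\check A_{ji}=(\tilde a_j)_{1,i}-\hat B_{ij}$.

\emph{Step 3 (all lags).} For each $i$, choose
\begin{equation}\label{final}
\hat a_i\in\argmin_{a\in\mathcal C_i}\ \max\Bigl\{\max_{j\ne i}|a_{1,j}-\check A_{ij}|,\ \bigl(a_{1,i}-(\tilde a_i)_{1,i}\bigr)^2,\ \bigl|\ipn{R_i(a)}{\tilde R_i+U_i}-\hat\omega_i\bigr|\Bigr\},
\end{equation}
and set $\hat A^h_{ik}=(\hat a_i)_{h,k}$.

If some program is infeasible, the output is zero. In total the procedure solves $O(p^2)$ convex programs, each of size polynomial in $n$, $p$ and $d$.

\section{Estimation Consistency}\label{secest}

For each node, define $\varphi_i\in\RR^{dp}$ by
\begin{equation}\label{phi}
(\varphi_i)_{h,k}=\ind\{k=i\}-\sum_{l<h}A^l_{ik}.
\end{equation}
The main result says that $\varphi_i$ is the only direction in which row $i$ can be poorly estimated.

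\begin{thm}\label{thm:main}
Assume (A1)--(A3), $p\ge2$ and $T=2d+1$. There are positive constants $C_0,c_0,C_*$, depending only on $K$ and $d$, with the following property. Let $\eta\in(0,1)$ and
\[
C_0\sqrt{\log(p/\eta)/n}\ \le\ \lambda\ \le\ c_0 .
\]
Put $\delta_i=\hat A^1_{ii}-A^1_{ii}$. With probability at least $1-\eta$, for all $i$,
\begin{equation}\label{mainbound}
|\delta_i|\le C_*\sqrt\lambda,\qquad \|\hat a_i-a_i^*-\delta_i\varphi_i\|_\infty\le C_*\lambda .
\end{equation}
In particular, $|\hat A^h_{ij}-A^h_{ij}|\le C_*\lambda$ whenever $i\ne j$ and $A^l_{ij}=0$ for all $l<h$. This covers all cross effects at lag one, and all lags of every absent edge.
\end{thm}

\noindent\textbf{Remark.} The direction $\varphi_i$ has a simple meaning. Suppose row $i$ of $I-\sum_hA^hz^h$ has a factor $1-z$. Moving along $\varphi_i$ by $\delta$ replaces that factor by $1-(1+\delta)z$. The data may locate such a root only roughly, but moving it does not change which nodes appear in the equation.

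\medskip\noindent\textbf{Remark.} Common time effects can be added to \eqref{model}. Multiply the data across subjects by an $(n-1)\times n$ matrix with orthonormal rows orthogonal to the vector of ones. This removes the time effects and gives model \eqref{model} with $n-1$ subjects, to which the theorem applies if the transformed increments satisfy (A2).

\medskip
Theorem~\ref{thm:main} is proved in Appendix~\ref{appmain}. The next proposition describes the first two steps, and shows that the improvement from $\sqrt\lambda$ to $\lambda$ comes from the pairs.

\begin{prop}\label{prop:steps}
Under the conditions of Theorem~\ref{thm:main}, there is a constant $C$ depending only on $K$ and $d$ such that, with probability at least $1-\eta$, for all $i\ne j$:
\begin{itemize}
\item[(a)] $a_i^*$ is feasible in Step 1, and $|(\tilde a_i)_{1,i}-A^1_{ii}|\le C\sqrt\lambda$;
\item[(b)] $|\check A_{ij}-A^1_{ij}|\le C\lambda$.
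\end{itemize}
\end{prop}

\section{Variable Selection Consistency}\label{secsel}

For a threshold $\tau$, estimate the network by
\[
\hat{\mathcal N}=\{(i,j):\ i\ne j,\ \max_h|\hat A^h_{ij}|>\tau\}.
\]
We take $c_0$ small enough that $dC_*\sqrt{c_0}\le1/2$.

\begin{thm}\label{thm:select}
Under the conditions of Theorem~\ref{thm:main}, let $\tau\ge C_*\lambda$. The following hold on the event \eqref{mainbound}.
\begin{itemize}
\item[(a)] $\hat{\mathcal N}\subseteq\mathcal N$, and $\hat{\mathcal N}$ contains every edge with $b_{ij}>4\tau$. Hence $\hat{\mathcal N}=\mathcal N$ if all edges are this strong.
\item[(b)] Let $\bar A_{ij}=\hat A^1_{ij}\ind\{|\hat A^1_{ij}|>2\tau\}$. If row $i$ of $A^1$ has $q$ nonzero cross effects, then $\sum_{j\ne i}(\bar A_{ij}-A^1_{ij})^2\le9q\tau^2$.
\item[(c)] Let $\mathcal G$ be any group of nodes not containing $i$. Let $\beta=(A^h_{ij})_{h\le d,\,j\in\mathcal G}$ be nonzero, with estimate $\hat\beta$. With the convention $0/0=0$,
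\[
\Bigl\|\frac{\hat\beta}{\|\hat\beta\|_2}-\frac{\beta}{\|\beta\|_2}\Bigr\|_2\le2C_*\Bigl(\frac{\lambda\sqrt{d|\mathcal G|}}{\|\beta\|_2}+(d-1)\sqrt\lambda\Bigr).
\]
\end{itemize}
\end{thm}

\noindent\textbf{Remark.} Take $\lambda$ and $\tau$ of the smallest permitted order, with $\eta=1/p$. By (a), a network whose weakest edge has strength $b$ is recovered from $n\asymp b^{-2}\log p$ subjects. Part (b) gives the usual rate $\sqrt{q\log p/n}$ of sparse regression, without knowledge of $q$. Part (c) is direction consistency in the sense of \citet{bsm}. The estimator does not use the groups, so their misspecification has no effect on it.

\section{Lower Bounds}\label{seclower}

In this section $T$ is any fixed number of time points. Let $\mathcal M$ be the class of models \eqref{model} satisfying (A1)--(A3) with a given $K\ge3$. Estimators may be randomized and need not be computable. We say that a task is \emph{impossible} over a class if every estimator fails at it with probability at least $1/4$ for some model in the class.

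\begin{thm}\label{thm:lower}
There is $c>0$, depending only on $T$, such that the following hold. In (b)--(d) assume $T\ge2d+1$, $p\ge16$ and $n\ge\log p$.
\begin{itemize}
\item[(a)] If $T\le2d$ and $p\ge2$, two models in $\mathcal M$ have different networks and the same law.
\item[(b)] Recovering $\mathcal N$ is impossible over the models in $\mathcal M$ whose edges have strength at least $c\sqrt{\log p/n}$. This remains true if it is known that $\alpha_u=0$ and $\Omega=I$.
\item[(c)] Achieving $\max_i|\hat A^1_{ii}-A^1_{ii}|\le c(\log p/n)^{1/4}$ is impossible over $\mathcal M$. If $d\ge2$, so is achieving $\max_{i\ne j}|\hat A^2_{ij}-A^2_{ij}|\le c(\log p/n)^{1/4}$.
\item[(d)] Enlarge $\mathcal M$ by allowing any $\Omega\succeq K^{-2}I$. Recovering $\mathcal N$ is then impossible over the models whose edges have strength at least $c(\log p/n)^{1/4}$.
\item[(e)] Let $d=1$, $T=3$ and $p=2$. Achieving $|\hat A^1_{12}-A^1_{12}|\le cn^{-3/8}$ is impossible over $\mathcal M$ for estimators that use only the first two time points and the third observation of node $1$.
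\end{itemize}
\end{thm}

\noindent\textbf{Remark.} Part (a) is a worst case statement over initial values, and does not rule out identification for favourable ones. Parts (b) and (c) match the two rates in Theorem~\ref{thm:main}, and the second half of (c) shows that the term $\delta_i\varphi_i$ cannot be omitted at higher lags. The construction for (c) is the known unit root degeneracy \citep{kruiniger,bunk}, put in minimax form. Part (e) applies to every procedure that estimates a row from its own response and the lagged variables. This includes the lasso, the group lasso and their single-equation instrumental variable versions.

\section{Discussion}

Under (A1)--(A3), fixed effects cost only a constant factor in the number of subjects needed to learn a Granger causal network from $2d+1$ time points. They do slow down the estimation of persistence, by an amount that we have determined up to constants. These two questions therefore have different sample complexities in a short panel.

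The results have limits. Our constants are not explicit, and we have not studied numerical performance. Gaussianity is essential to the proof of Lemma~\ref{lem:res}. The estimator uses a single differenced equation, so it does not gain from long series. For correlated innovations we prove only a lower bound, and it would be of interest to know whether $(\log p/n)^{1/4}$ is attainable there when $p\gg n$.

\appendix
\section{Auxiliary Lemmas}\label{applem}

In Appendices~\ref{applem} and~\ref{appmain}, the constants $C,c>0$ and those implied by $O(\cdot)$ and $\lesssim$ depend only on $K$ and $d$. They do not depend on $\lambda$ or $C_0$. We take $C_0$ large and $c_0$ small, and put $\lambda_0=\sqrt{\log(p/\eta)/n}$. Write
\[
\sigma_k=\sqrt{\omega_k},\qquad E_k=\epsilon_k^{T-1},\qquad M_k=U_k-E_k .
\]
The vector $M_k$ depends only on innovations up to time $T-2$.

For linear combinations $x,y$ of the vectors $D_k^t$, $\epsilon_k^t$ and $Z_k$, put $\ip xy=\EE\ipn xy$. This is a nonrandom bilinear form in the coefficients, and we also evaluate it at coefficients that depend on the data.

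\begin{lem}[Sample moments]\label{lem:dev}
There is an event $\mathcal E$ of probability at least $1-\eta/3$ on which $|\ipn xy-\ip xy|\le C\lambda_0$ for all $x,y$ among the vectors $D_k^t$, $\epsilon_k^{T-1}$, $\epsilon_k^T$ and $Z_k$. On $\mathcal E$, the same bound, with a larger constant, holds for all linear combinations whose coefficients have bounded $\ell_1$ norm.
\end{lem}

\begin{proof}
Each vector has the form $x=\mu_x+\xi_x$, where $\mu_x$ is nonrandom with $\|\mu_x\|_n\le K$. The rows of $(\xi_x,\xi_y)$ are independent copies of a centred Gaussian vector with variances at most $K^2$. So $\ipn{\mu_x}{\xi_y}$ is Gaussian with variance at most $K^4/n$, and $\ipn{\xi_x}{\xi_y}$ is an average of independent subexponential variables. Bernstein's inequality \citep[Section 2.8]{vershynin} bounds the deviation by $C\sqrt{\gamma/n}$ with probability at least $1-Ce^{-\gamma}$, for $1\le\gamma\le n$. Take $\gamma=C\log(p/\eta)$, which is at most $n$ when $c_0$ is small, and a union bound over $O(p^2)$ pairs. The last claim follows by bilinearity.
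\end{proof}

\begin{lem}\label{lem:trace}
If a square matrix $L$ satisfies $\tr(LO)\le\tr L$ for every orthogonal $O$, then $L$ is symmetric and positive semidefinite.
\end{lem}

\begin{proof}
Write a singular value decomposition $L=\sum_kl_kx_ky_k'$ and take $O=\sum_ky_kx_k'$. Then $\sum_kl_k\le\sum_kl_ky_k'x_k$, which forces $x_k=y_k$ whenever $l_k>0$.
\end{proof}

\begin{lem}[Randomized group lasso residuals]\label{lem:res}
Fix a set $I$ of one or two nodes and a nonrandom diagonal matrix $S$ with entries in $[1/(2K),2K]$. Put $Y=U_IS^{-1}+Z_I$, $w=P_I(Y)$ and $\Omega_I=\diag(\omega_k)_{k\in I}$. Let $\gamma\ge1$ and $e=\sqrt{\gamma/n}$. On $\mathcal E$, outside an event of probability at most $Ce^{-\gamma}$ (the exponential function being meant here), we have $\|w\|_n\le C$ and the following.
\begin{itemize}
\item[(a)] $\ipn w{E_I}=\ipn w{Z_I}S^{-1}\Omega_I+O(e)$ and $\ipn w{N_I}=-\ipn w{Z_I}S^{-1}\Omega_I+O(e)$.
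\item[(b)] $\ipn wY$ is symmetric, with smallest eigenvalue at least $c$.
\item[(c)] If $|I|=1$ or $S=\Omega_I^{1/2}$, then $\ipn w{M_IS^{-1}}=\Lambda+O(e)$ for a symmetric positive semidefinite matrix $\Lambda$.
\item[(d)] If $|I|=1$, then $\ipn w{Z_I}\ge-Ce$.
\end{itemize}
\end{lem}

\begin{proof}
Let $\mathcal F$ be generated by the innovations up to time $T-2$ and by $E_k$, $k\notin I$. Both $\mathcal K_I$ and $M_I$ are $\mathcal F$-measurable. The matrices $E_I$, $\epsilon_I^T$ and $Z_I$ are independent of each other and of $\mathcal F$. The set $\mathcal K_I$ is closed and convex, contains $0$, and is invariant under $w\mapsto wO$ for orthogonal $O$. Since $P_I$ is nonexpansive, $\|w\|_n\le\|Y\|_n\le C$ on $\mathcal E$.

(a) The Gaussian matrix $G=E_I-Z_IS^{-1}\Omega_I$ is uncorrelated with $E_IS^{-1}+Z_I$. Hence $(G,\epsilon_I^T)$ is independent of $(\mathcal F,Y)$, and so of $w$. Given $w$, the entries of $\ipn wG$ and $\ipn w{\epsilon_I^T}$ are centred Gaussian with variance at most $C\|w\|_n^2/n$. Both claims follow, since $N_I=\epsilon_I^T-E_I$.

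(b) Put $L=\ipn{Y-w}w$. The projection satisfies
\begin{equation}\label{vi}
\tr\ipn{Y-w}{\tilde w}\le\tr L\qquad\text{for all }\tilde w\in\mathcal K_I .
\end{equation}
Taking $\tilde w=wO$ and using Lemma~\ref{lem:trace} shows that $L$ is symmetric and positive semidefinite. Thus $\ipn wY=\ipn ww+L$ is symmetric. Also $\tr L\le\|Y\|_n^2\le C_1$ for a constant $C_1\ge1$.

Let $v$ be a unit vector. On $\mathcal E$ we have $\ipn{Yv}{Z_Iv}\ge3/4$, $\|Z_Iv\|_n\le2$, and $|\ipn{Z_Iv}{D_k^{T-h}}|\le\lambda$ for all $(h,k)$. For $\theta\in[0,1]$, the matrix
\[
\tilde w=\sqrt{1-\theta^2}\,w(I-vv')+\theta Z_Ivv'
\]
lies in $\mathcal K_I$, because the two summands contribute orthogonal vectors to each constraint. Then \eqref{vi} gives
\[
\theta\ipn{(Y-w)v}{Z_Iv}\le\tr L-\sqrt{1-\theta^2}\,(\tr L-v'Lv)\le C_1\theta^2+v'Lv .
\]
If $\|wv\|_n\le1/8$, the left side is at least $\theta/2$, and $\theta=1/(4C_1)$ gives $v'Lv\ge1/(16C_1)$. Otherwise $v'\ipn wwv\ge1/64$. In both cases $v'\ipn wYv\ge c$.

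(c) Write $Y=M+\Xi$ with $M=M_IS^{-1}$. Under either hypothesis, the entries of $\Xi$ are independent centred Gaussians with a common variance, so $\Xi O'$ has the law of $\Xi$. Define
\[
\psi(y)=\max_{\tilde w\in\mathcal K_I}\bigl\{\tr\ipn{\tilde w}y-\tfrac12\|\tilde w\|_n^2\bigr\}.
\]
The maximum is attained at $P_I(y)$, and $\psi(yO)=\psi(y)$. Using $w$ as a competitor in the maximum gives
\[
\psi(MO+\Xi)\ge\psi(M+\Xi)+\tr\ipn w{MO-M}.
\]
Since $\psi(MO+\Xi)=\psi(M+\Xi O')$, the two values of $\psi$ have the same expectation given $\mathcal F$. Therefore $\Lambda=\EE[\ipn wM\mid\mathcal F]$ satisfies $\tr(\Lambda O)\le\tr\Lambda$ for every orthogonal $O$. By Lemma~\ref{lem:trace}, $\Lambda$ is symmetric and positive semidefinite.

Each entry of $\ipn wM$ is a Lipschitz function of $\Xi$ with constant $\|M\|_n/\sqrt n$, and $\|M\|_n\le C$ on $\mathcal E$. Gaussian concentration for Lipschitz functions \citep[Section 5.2]{vershynin}, applied given $\mathcal F$, proves the claim.

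(d) Projections are monotone, so $\ipn w{Z_I}\ge\ipn{P_I(U_IS^{-1})}{Z_I}$. The vector $P_I(U_IS^{-1})$ is independent of $Z_I$, and its $\|\cdot\|_n$ norm is bounded on $\mathcal E$. A Gaussian tail bound finishes the proof.
\end{proof}

\begin{lem}[Candidate rows]\label{lem:row}
Let $a\in\mathcal C_i$, and put
\[
\Delta=a-a_i^*,\qquad\delta=\Delta_{1,i},\qquad V=\sum_{h,k}\Delta_{h,k}D_k^{T-h},\qquad m=\ip V{U_i}-\omega_i\delta ,
\]
so that $R:=R_i(a)=N_i-V$. On $\mathcal E$, uniformly in $i$ and $a$:
\begin{itemize}
\item[(a)] $\ip{N_j}V=-\omega_j\Delta_{1,j}$ for all $j$. Moreover,
\[
\ip RR=2\omega_i(1+\delta)+\ip VV,\qquad\ip R{R+2U_i}=\ip VV-2m .
\]
\item[(b)] $\sum_k\omega_k\Delta_{1,k}^2\le\ip VV\lesssim\delta^2+\lambda$.
\item[(c)] $\|\Delta-\delta\varphi_i\|_\infty\lesssim\lambda+|m|+\max_{j\ne i}|\Delta_{1,j}|$.
\end{itemize}
\end{lem}

\begin{proof}
We have $\ip V{E_k}=\omega_k\Delta_{1,k}$, $\ip V{\epsilon_k^T}=0$, $\ip{N_i}{N_i}=2\omega_i$ and $\ip{N_i}{U_i}=-\omega_i$. These give (a) by expansion, and the first inequality in (b) by Bessel's inequality.

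For $2\le t\le T-1$ and $(t,k)\ne(T-1,i)$ we have $\ip{N_i}{D_k^t}=0$. The definition of $\mathcal C_i$ and Lemma~\ref{lem:dev} then give
\begin{equation}\label{orth}
\ip V{D_k^t}=O(\lambda)\qquad\text{for these }(t,k).
\end{equation}
Since $\|\Delta\|_1\le2K$, it follows that
\[
\ip VV=\delta\ip V{U_i}+O(\lambda)\le K|\delta|\ip VV^{1/2}+C\lambda .
\]
This proves (b).

For (c), put $F=V-\delta E_i$. Then $\ip F{U_i}=m$, and \eqref{orth} also holds for $F$. Hence $|\ip F{D_k^t}|\lesssim\lambda+|m|$ for all $k$ and $2\le t\le T-1$. Define $f_{h,k}=\ip F{\epsilon_k^{T-h}}/\omega_k$ for $1\le h\le d$. Then $f_{1,i}=0$, and $f_{1,j}=\Delta_{1,j}$ for $j\ne i$.

For $1\le h<d$ and $t=T-h$, we have $d+2\le t\le T-1$, and \eqref{model} gives
\[
\epsilon_k^t-\epsilon_k^{t-1}=D_k^t-\sum_{l,j}A^l_{kj}D_j^{t-l}.
\]
Taking the inner product with $F$ and using (A3) yields $|f_{h,k}-f_{h+1,k}|\lesssim\lambda+|m|$. Therefore
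\begin{equation}\label{fbound}
\|f\|_\infty\lesssim\lambda+|m|+\max_{j\ne i}|\Delta_{1,j}|.
\end{equation}

It remains to pass from $f$ to $\Delta$. View $\Delta_h$ and $f_h$ as row vectors, let $e_i$ be the $i$th coordinate vector, and form the formal power series
\[
\Delta(z)=\sum_h\Delta_hz^h,\qquad f(z)=\sum_hf_hz^h,\qquad A(z)=I-\sum_hA^hz^h .
\]
Set $\epsilon^t=0$ for $t\le d$. Up to a nonrandom term, the increments are obtained by applying the filter $(1-z)A(z)^{-1}$ to the innovations. Since $T-d=d+1$, the innovations at times $T-1,\dots,T-d$ are all present. Comparing their coefficients in $V$ gives
\[
f(z)+\delta e_i'z=\Delta(z)(1-z)A(z)^{-1}\pmod{z^{d+1}}.
\]
Now $A(z)/(1-z)=\sum_{l\ge0}\Phi_lz^l$, where $\Phi_l=I-A^1-\dots-A^l$ for $l<d$. Consequently
\[
\Delta_h=\delta e_i'\Phi_{h-1}+\sum_{l=1}^hf_l\Phi_{h-l},\qquad 1\le h\le d .
\]
The first term is $\delta(\varphi_i)_h$. By (A3), the entries of the second are at most $d(1+K)\|f\|_\infty$ in absolute value; for $d=1$ only $\Phi_0=I$ occurs. Together with \eqref{fbound}, this proves (c).
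\end{proof}

\section{Proof of Main Results}\label{appmain}

\begin{proof}[Proof of Proposition~\ref{prop:steps}(a)]
Apply Lemma~\ref{lem:res} to every $I=\{i\}$, with $S=1$ and $\gamma=C\log(p/\eta)$. Its conclusions hold for all $i$, with errors $O(\lambda_0)$, on a subevent of $\mathcal E$ of probability at least $1-2\eta/3$. We work on this event.

By Lemma~\ref{lem:dev}, $\ipn{N_i}{D_k^t}=O(\lambda_0)$ for the pairs $(t,k)$ in the definition of $\mathcal C_i$, and $\ipn{N_i}{N_i+2U_i}=O(\lambda_0)$. By Lemma~\ref{lem:res}(a),
\[
\ipn{N_i}{w_i-\kappa_iU_i}=-\omega_i\kappa_i+\kappa_i\omega_i+O(\lambda_0)=O(\lambda_0).
\]
So $a_i^*$ is feasible when $C_0$ is large.

Use the notation of Lemma~\ref{lem:row} with $a=\tilde a_i$. Since $\tilde a_i$ minimizes the own coefficient, $\delta\le0$. The first constraint in \eqref{pilot} and Lemma~\ref{lem:row}(a,b) give
\begin{equation}\label{mlow}
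2m\ge\omega_i\delta^2-C\lambda .
\end{equation}
Both $\tilde a_i$ and $a_i^*$ satisfy the second constraint in \eqref{pilot}, so $\ipn V{w_i-\kappa_iU_i}=O(\lambda)$. Put $\nu=\ipn{w_i}{M_i}$. Since $w_i\in\mathcal K_{\{i\}}$ and $\|\Delta\|_1\le2K$, Lemma~\ref{lem:res}(a) gives
\[
\ipn V{w_i}=\delta\ipn{U_i}{w_i}+O(\lambda)=\delta(\nu+\omega_i\kappa_i)+O(\lambda).
\]
Also $\ipn V{U_i}=\omega_i\delta+m+O(\lambda)$. The quantities $\delta,m,\nu,\kappa_i$ are all $O(1)$, and we obtain
\begin{equation}\label{key1}
\delta\nu-\kappa_im=O(\lambda).
\end{equation}

By Lemma~\ref{lem:res}(c,d), we may replace $\nu$ and $\kappa_i$ in \eqref{key1} by their positive parts $\nu_+$ and $\kappa_+$. Using $\delta\le0$ and \eqref{mlow}, we get
\[
|\delta|\nu_++\kappa_+\delta^2\lesssim\lambda .
\]
Finally, Lemma~\ref{lem:res}(a,b) gives $\nu+(1+\omega_i)\kappa_i\ge c-C\lambda$, so $\nu_++\kappa_+$ is bounded below by a positive constant. As $|\delta|\le2K$, we conclude that $\delta^2\lesssim\lambda$.
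\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:steps}(b)]
Let $\tilde V_k=N_k-\tilde R_k$. By part (a) and Lemma~\ref{lem:row}(b), $\ip{\tilde V_k}{\tilde V_k}\lesssim\lambda$, and all lag-one entries of $\tilde a_k-a_k^*$ are $O(\sqrt\lambda)$. For $I=\{i,j\}$, define the matrix of pilot errors
\[
B^*_{kl}=(\tilde a_l-a_l^*)_{1,k},\qquad k,l\in I,
\]
so that $B^*=O(\sqrt\lambda)$. Lemmas~\ref{lem:dev} and~\ref{lem:row}(a), with the Cauchy--Schwarz inequality for $\ip{\tilde V_i}{\tilde V_j}$, give
\begin{equation}\label{second}
\hat\omega_k=\omega_k(1+B^*_{kk})+O(\lambda),\qquad
\ipn{\tilde R_i}{\tilde R_j}=\omega_iB^*_{ij}+\omega_jB^*_{ji}+O(\lambda).
\end{equation}

In particular $|s_k-\sigma_k|\le C\sqrt\lambda$. So each $s_k$ belongs to a nonrandom set of $O(1)$ multiples of $\sqrt\lambda$, all in $[1/(2K),2K]$. Apply Lemma~\ref{lem:res} to every pair $I$, with each of these $O(1)$ choices of $S$, and also with $S=\Sigma:=\Omega_I^{1/2}$. A union bound costs a further probability $\eta/3$ and leaves errors $O(\lambda)$. The conclusions of the lemma then hold for the matrix $S$ used in Step 2. Fix $I$.

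\emph{The true errors nearly solve the equations.} Since $w\in\mathcal K_I$, we have $\ipn w{\tilde V_I}=HB^*+O(\lambda)$. By Lemma~\ref{lem:res}(a),
\[
\ipn w{\tilde R_I}=-\ipn w{Z_I}S^{-1}\Omega_I-HB^*+O(\lambda).
\]
By \eqref{second}, $\omega_k=\hat\omega_k(1-B^*_{kk})+O(\lambda)$. Hence
\[
\ipn w{\tilde R_I}+Q+HB^*-Q\diag(B^*)=O(\lambda).
\]
Replacing $\omega$ by $\hat\omega$ in the second relation of \eqref{second} also costs $O(\lambda)$. So the objective \eqref{pair} is $O(\lambda^2)$ at $B^*$, and therefore at $\hat B$. It follows that $\Gamma=\hat B-B^*$ satisfies
\begin{equation}\label{homog}
\Gamma=O(\sqrt\lambda),\qquad H\Gamma-Q\diag(\Gamma)=O(\lambda),\qquad\omega_i\Gamma_{ij}+\omega_j\Gamma_{ji}=O(\lambda).
\end{equation}

\emph{Standardization.} Because $\Gamma=O(\sqrt\lambda)$, we may change $H$ and $Q$ in \eqref{homog} by $O(\sqrt\lambda)$. Put
\[
Y^\circ=U_I\Sigma^{-1}+Z_I,\qquad w^\circ=P_I(Y^\circ),\qquad H^\circ=\ipn{w^\circ}{U_I\Sigma^{-1}},\qquad Q^\circ=\ipn{w^\circ}{Z_I}.
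\]
The map $P_I$ is nonexpansive, so $\|w-w^\circ\|_n\lesssim\sqrt\lambda$. Thus $H=H^\circ\Sigma+O(\sqrt\lambda)$ and $Q=Q^\circ\Sigma+O(\sqrt\lambda)$.

Put $\Gamma^\circ=\Sigma\Gamma\Sigma^{-1}$ and $\Theta=\diag(\Gamma)$. The last relation in \eqref{homog} says that $\Gamma^\circ_{ij}+\Gamma^\circ_{ji}=O(\lambda)$. Hence, for some $x=O(\sqrt\lambda)$,
\[
\Gamma^\circ=\Theta+xJ+O(\lambda),\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.
\]
The middle relation in \eqref{homog} becomes $H^\circ\Gamma^\circ-Q^\circ\Theta=O(\lambda)$, that is,
\[
(H^\circ-Q^\circ)\Theta+xH^\circ J=O(\lambda).
\]
Lemma~\ref{lem:res}(a,c) with $S=\Sigma$ provides a symmetric positive semidefinite $\Lambda$ such that
\[
H^\circ=\Lambda+Q^\circ+O(\lambda),\qquad\ipn{w^\circ}{Y^\circ}=\Lambda+2Q^\circ+O(\lambda).
\]
So $H^\circ=\bar H+O(\lambda)$, where $\bar H=\frac12\bigl(\Lambda+\ipn{w^\circ}{Y^\circ}\bigr)$. By Lemma~\ref{lem:res}(b), $\bar H$ is symmetric and $\bar H\succeq cI$. We have arrived at
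\begin{equation}\label{key2}
\Lambda\Theta+x\bar HJ=O(\lambda).
\end{equation}

\emph{Eliminating the own effects.} If $\Lambda=0$, then \eqref{key2} gives $x=O(\lambda)$. Otherwise, multiply \eqref{key2} on the left by $\Lambda J'$ and take the trace. A symmetric $2\times2$ matrix satisfies $\Lambda J'\Lambda=\det(\Lambda)J'$, and $\tr(J'\Theta)=0$ because $\Theta$ is diagonal. The first term therefore vanishes, and
\[
c\,|x|\tr\Lambda\ \le\ |x|\tr(\Lambda J'\bar HJ)\ \lesssim\ \lambda\tr\Lambda .
\]
Again $x=O(\lambda)$. So $\Gamma_{ij}$ and $\Gamma_{ji}$ are $O(\lambda)$. This proves the claim, since $\check A_{ij}-A^1_{ij}=-\Gamma_{ji}$ and $\check A_{ji}-A^1_{ji}=-\Gamma_{ij}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event constructed in the proof of Proposition~\ref{prop:steps}. For $a\in\mathcal C_i$, with the notation of Lemma~\ref{lem:row},
\begin{align}
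\ipn R{\tilde R_i+U_i}-\hat\omega_i&=\tfrac12\ipn R{R+2U_i}-\tfrac12\|R-\tilde R_i\|_n^2\notag\\
&=-m+\tfrac12\ip VV-\tfrac12\ip{V-\tilde V_i}{V-\tilde V_i}+O(\lambda).\label{lin}
\end{align}
At $a=a_i^*$ we have $V=0$ and $m=0$, so this is $O(\lambda)$. By Proposition~\ref{prop:steps}, the whole objective in \eqref{final} is $O(\lambda)$ at $a_i^*\in\mathcal C_i$. It is therefore $O(\lambda)$ at $\hat a_i$.

Now take $a=\hat a_i$. The first two terms of the objective, with Proposition~\ref{prop:steps}, give $\max_{j\ne i}|\Delta_{1,j}|\lesssim\lambda$ and $\delta^2\lesssim\lambda$. Lemma~\ref{lem:row}(b) gives $\ip VV\lesssim\lambda$. The third term and \eqref{lin} then give $m=O(\lambda)$. Lemma~\ref{lem:row}(c) yields \eqref{mainbound}. The last statement follows from \eqref{phi}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:select}]
For $i\ne j$, \eqref{phi} and \eqref{mainbound} give
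\[
|\hat A^h_{ij}-A^h_{ij}|\le C_*\lambda+dC_*\sqrt\lambda\,b_{ij}\le\tau+b_{ij}/2 .
\]
If $b_{ij}=0$, all the estimates are at most $\tau$ in absolute value. If $b_{ij}>4\tau$, one of them exceeds $\tau$. This proves (a).

At lag one the error is at most $\tau$. So $\bar A_{ij}=0$ when $A^1_{ij}=0$, and $|\bar A_{ij}-A^1_{ij}|\le3\tau$ always. This proves (b).

The map sending a vector in $\RR^d$ to its sums over earlier lags has norm at most $d-1$. Hence
\[
\|\hat\beta-\beta\|_2\le C_*\lambda\sqrt{d|\mathcal G|}+(d-1)C_*\sqrt\lambda\,\|\beta\|_2 .
\]
The distance between the two normalized vectors is at most $2\|\hat\beta-\beta\|_2/\|\beta\|_2$, which proves (c).
\end{proof}

\section{Proof of the Lower Bounds}\label{applower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
All initial values are zero. Unless stated otherwise, coefficients and fixed effects are zero and innovation variances are one. Constants here depend only on $T$.

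We use Fano's inequality in the following form \citep[see][Chapter 2]{tsybakov}. If $L\ge8$ laws satisfy $\mathrm{KL}(P_j\|P_0)\le\frac16\log L$ for some law $P_0$, then every test between them has average error probability at least $1/2$. Some of our laws are mixtures over a prior on the fixed effects. If (A2) fails with prior probability at most $1/4$, the worst error probability within the class is still at least $1/4$.

\medskip
(a) For $t\le2d$, the matrix $A^d$ multiplies only initial values, which are zero. So $A^d_{12}=0$ and $A^d_{12}=1$ give the same law.

\medskip
(b) Let $P_0$ have no edges, and for $j=2,\dots,p$ let $P_j$ have $A^1_{1j}=b\le1$. These models lie in $\mathcal M$, and $\mathrm{KL}(P_j\|P_0)\le nTb^2/2$. Take $b$ to be a small multiple of $\sqrt{\log p/n}$.

\medskip
(c) For small $\delta>0$, consider the scalar model
\begin{equation}\label{scalar}
Y^t=\alpha+(1-\delta)Y^{t-1}+\epsilon^t,\qquad\alpha\sim N(0,\delta),\quad\epsilon^t\sim N(0,1-\delta),
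\end{equation}
independently across subjects. At $\delta=0$ this is a standard random walk.

Let $W$ be the strictly lower triangular matrix of ones of order $T-d$. The vector $y$ of increments of one subject satisfies $(I+\delta W)y=\alpha\ind+\epsilon$. Since $W+W'=\ind\ind'-I$, the covariance of the right side is
\[
(1-\delta)I+\delta\ind\ind'=(I+\delta W)(I+\delta W)'-\delta^2WW'.
\]
So $y$ is centred Gaussian with covariance $I+O(\delta^2)$. The divergence of the $n$ subjects from standard random walks is thus at most $Cn\delta^4$. By Markov's inequality, $\|\alpha\|_n\le1$ with prior probability at least $1-\delta$. On that event the increments have mean square at most $3$, for small $\delta$.

Let $P_0$ consist of $p$ independent standard random walks, and let $P_j$ replace the $j$th by \eqref{scalar}. Take $\delta$ to be a small multiple of $(\log p/n)^{1/4}$. An estimate of all own effects with error below $\delta/2$ would identify $j$, so Fano's inequality gives the first claim.

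For $d\ge2$, split the nodes into $\lfloor p/2\rfloor\ge8$ pairs. In each pair $(k,l)$, let $X_l$ be white noise and put $X_k^t=Y^t+X_l^{t-1}$, where $Y$ follows \eqref{scalar}. Then
\[
X_k^t=\alpha+(1-\delta)X_k^{t-1}+X_l^{t-1}-(1-\delta)X_l^{t-2}+\epsilon^t .
\]
On the event $\|\alpha\|_n\le1$, (A1)--(A3) hold with $K=3$. Let $P_j$ use the above value of $\delta$ in the $j$th pair and $\delta=0$ in the others. The data are a fixed linear bijection of the processes $Y$ and the white noises, so the divergences are unchanged. Since $A^2_{kl}=-(1-\delta)$, the second claim follows.

\medskip
(d) Split the nodes into pairs again, and let $v_j$ be the unit vector with entries $1/\sqrt2$ on the $j$th pair. Let $P_j$ have
\[
A^1=\Omega=I-\delta v_jv_j',\qquad\alpha_u\sim N(0,\delta v_jv_j').
\]
After an orthogonal change of coordinates, this is one copy of \eqref{scalar} together with $p-1$ standard random walks. The divergence from $P_0$ is again at most $Cn\delta^4$, and (A2) holds with prior probability at least $1-\delta$. Condition (A3) holds as well. The network of $P_j$ consists of the two edges within the $j$th pair, each of strength $\delta/2$. Apply Fano's inequality with $\delta$ as in (c).

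\medskip
(e) For small $\delta>0$, put
\[
G=\begin{pmatrix}1+\delta&\sqrt\delta\\ \sqrt\delta&2\end{pmatrix},\qquad g=G^{-1}e_1=\frac1{2+\delta}\begin{pmatrix}2\\-\sqrt\delta\end{pmatrix}.
\]
Under $P_0$, let $A^1=0$ and $\Omega=I$. Under $P_1$, let the first row of $A^1$ be $-\delta g'$, let the second row be zero, and let $\Omega=\diag(1-\delta,1)$. In both cases $G-\Omega\succeq0$, and we draw $\alpha_u\sim N(0,G-\Omega)$. Then $X_u^2\sim N(0,G)$ under both laws.

Given $X_u^2$, the increment $X_{u1}^3-X_{u1}^2$ is Gaussian with mean $(A^1_{1:}-\omega_1g')X_u^2$ and variance $2\omega_1-\omega_1^2g_1$. The mean is $-g'X_u^2$ under both laws. Both variances are close to one, and they differ by
\[
2\delta(1-g_1)+\delta^2g_1=O(\delta^2).
\]
So the divergence between the laws of the permitted data is at most $Cn\delta^4$. This is at most $1/50$ when $\delta$ is a small multiple of $n^{-1/4}$. By Pinsker's inequality, every test then has average error probability at least $0.45$.

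By Markov's inequality, the fixed effects of nodes $1$ and $2$ have mean squares at most $1$ and $8$, respectively, outside an event of prior probability $2\delta+1/8\le0.2$. On the complement of that event, (A1)--(A3) hold with $K=3$. The two values of $A^1_{12}$ differ by $\delta^{3/2}/(2+\delta)$, which is of order $n^{-3/8}$. This proves (e).
\end{proof}

\end{document}
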